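\documentclass[10pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Dv}{\mathbf{D}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\xhv}{\hat{\mathbf{x}}}
\newcommand{\xtv}{\tilde{\mathbf{x}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Snapshot Compressive Imaging under Saturation:\\ A Short Proof of the Recovery Bound}
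\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snapshot compressive imaging (SCI) sums several masked frames on one detector, and the sum can saturate the sensor. Zhao and Jalali bounded the error of compression-based recovery from such clipped measurements under Bernoulli masks. This paper gives a short, self-contained proof of their theorem. We apply Hoeffding's inequality once, to the clipped loss itself, and compare with the linear model only in expectation, where saturation costs a single triangle inequality. No expansion of the clipped loss and no concentration bound for the number of saturated pixels are needed. The resulting bound is also stronger: its saturation term is smaller by a factor of at least $2\sqrt5$, and one free parameter disappears together with its failure probability. The argument further shows that saturation causes no additive error term when a single frame cannot exceed the threshold.
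\end{abstract}

\section{Introduction}

Snapshot compressive imaging (SCI) records $B$ frames of a video or spectral cube in one exposure. Each frame is multiplied by a mask, and the detector adds the results. The frames are then recovered computationally, using the structure of the signal class. When this structure is described by a lossy compression code, the recovery error can be bounded in terms of the rate and distortion of the code~\cite{JY,ZJmask}.

Adding many frames can push a pixel beyond the range of the sensor, in which case only the saturation threshold is reported. Zhao and Jalali~\cite{ZJsat} proposed an estimator that penalizes such pixels on one side only. Their main result~\cite[Theorem~4.1]{ZJsat} bounds its error by four terms, which account for compression, mask randomness, saturation, and noise.

Their proof, the only one we know of, first reduces the problem to linear SCI for each realization of the masks. It expands the one-sided squared loss twice, once for an upper bound and once for a lower bound, and estimates the cross terms. This gives an inequality between two linear residuals that involves the random number of saturated pixels. Three events then control these quantities. Two are handled by the analysis in~\cite{ZJmask}, and the third needs a further concentration bound with its own parameter.

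This paper shows that the reduction can be skipped. Clipping acts on each pixel separately, so the noiseless clipped loss is already a sum of independent bounded variables, and it concentrates directly. What remains is to estimate its mean. In that estimate, the number of saturated pixels appears only through its expectation, which is the quantity in the theorem.

\noindent\textbf{Contributions.} We obtain the following.
\begin{itemize}
\item We prove the recovery bound of~\cite{ZJsat} using one event and one chain of inequalities. The only tools are the Hoeffding, Cauchy--Schwarz, and triangle inequalities and the union bound. The whole proof is in Section~\ref{sec:proof-main}.
\item The proof gives a smaller saturation term and a higher success probability, with the other three terms unchanged.
\item By changing one estimate, we replace the additive saturation term by an explicit multiplicative factor whenever the threshold is at least the peak value of a single frame.
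\end{itemize}
The theorem in~\cite{ZJsat} relies on two conventions, concerning the range of the codewords and the unit of the rate. We state them in Section~\ref{sec:csp} and show in Section~\ref{sec:examples} that the theorem is false without either one.

\noindent\textbf{Notation.} Bold letters denote vectors and matrices, and calligraphic letters denote sets. We write $[n]=\{1,\ldots,n\}$ and $(a)_+=\max\{a,0\}$. A vector $\uv\in\mathbb{R}^{nB}$ consists of frames $\uv_1,\ldots,\uv_B\in\mathbb{R}^n$, and $u_{b,j}$ is pixel $j$ of frame $b$. Unless stated otherwise, $\Prob$ and $\E$ refer to the random masks.

\section{Related Work}

\subsection{Theoretical analysis of SCI}

Recovery by searching the codebook of a compression code is due to Jalali and Maleki~\cite{JM}. Jalali and Yuan~\cite{JY} analyzed it for SCI with Gaussian masks, and Zhao and Jalali treated binary masks~\cite{ZJmask} and saturation~\cite{ZJsat}.

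We keep several ingredients of these works: the union bound over codewords, the second-moment formula for Bernoulli masks from~\cite{ZJmask}, and the removal of noise from the clipped loss by the triangle inequality from~\cite{ZJsat}. Each is derived again below. Our proof differs in the quantity to which concentration is applied, and in how that quantity is compared with the linear residual.

\subsection{Saturation, clipping, and nonlinear compressed sensing}

Rencker, Bach, Wang, and Plumbley~\cite{RBWP} interpret the one-sided loss as the squared distance to the set of consistent measurements, and write the projection onto that set as a coordinatewise maximum. Identity~\eqref{eq:max} below uses this representation. Comparing an empirical loss with its mean, uniformly over the candidates, is the standard method of empirical risk minimization. Genzel and Stollenwerk~\cite{GS} take this viewpoint for the hinge loss in one-bit compressed sensing.

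Laska, Boufounos, Davenport, and Baraniuk~\cite{LBDB} showed that saturated measurements can be discarded when enough others remain. For Gaussian measurements, Foucart and Needham~\cite{FN} and Sechaud, Jacques, Abry, and Tachella~\cite{SJAT} proved that structured signals of small magnitude are determined by their clipped measurements. The latter work uses the measurements at which neither of two signals saturates. Proposition~\ref{prop:factor} applies the same idea to Bernoulli masks.

\section{Problem statement}

We use the model and the estimator of~\cite[Section~3]{ZJsat}.

\subsection{Linear SCI Forward Model}

The signal $\xv\in\mathbb{R}^{nB}$ has $B$ frames of $n$ pixels. The sensing matrix is $\Hv=[\Dv_1,\ldots,\Dv_B]$, where $\Dv_b=\mathrm{diag}(d_{b,1},\ldots,d_{b,n})$. Thus
\[
(\Hv\xv)_j=\sum_{b=1}^B d_{b,j}x_{b,j},\qquad j\in[n].
\]
The mask entries $d_{b,j}$ are i.i.d.\ $\Bern(p)$ with $p\in(0,1)$. We write $q=1-p$.

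\subsection{Saturated SCI Observation Model}

Fix a threshold $T>0$ and a noise vector $\zv\in\mathbb{R}^n$. The saturated pixels and the observations are
\[
\Ic_s=\{j\in[n]:(\Hv\xv)_j\geq T\},
\qquad
y_{T,j}=
\begin{cases}
(\Hv\xv)_j+z_j, & j\notin\Ic_s,\\
T, & j\in\Ic_s.
\end{cases}
\]
The expected saturation fraction is $p_s(\xv;T)=\E[|\Ic_s|]/n$.

\subsection{Compression-Based Recovery under Saturation}\label{sec:csp}

Let $\Qc\subset[-\rho/2,\rho/2]^{nB}$ be the signal class, where $\rho>0$. A compression code $(f,g)$ for $\Qc$ has a finite codebook and a distortion given by
\[
\Cc=\{g(f(\xv)):\xv\in\Qc\},
\qquad
\delta=\sup_{\xv\in\Qc}\frac{1}{nB}\|\xv-g(f(\xv))\|_2^2 .
\]
The estimate $\xhv$ is any minimizer over $\cv\in\Cc$ of
\begin{equation}\label{eq:loss}
\Lc_T(\cv)=\sum_{j\notin\Ic_s}\big(y_{T,j}-(\Hv\cv)_j\big)^2+\sum_{j\in\Ic_s}\big(T-(\Hv\cv)_j\big)_+^2 .
\end{equation}

\noindent\textbf{Range of the codewords.} We take $\Cc\subset[-\rho/2,\rho/2]^{nB}$. The proof in~\cite{ZJsat} assumes this implicitly when it bounds the entries of $\Hv(\xv-\cv)$ by $B\rho$. Any code can be brought to this form by projecting its codewords onto the cube, which increases neither $|\Cc|$ nor $\delta$.

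\noindent\textbf{Unit of the rate.} The probability in~\cite[Theorem~4.1]{ZJsat} comes from the union bound in~\cite{ZJmask}, where rate $r$ means $|\Cc|\leq2^{Br}$. The problem statement of~\cite{ZJsat} instead writes $|\Cc|\leq2^{nBr}$. With that unit, the factor $2^{Br+1}$ in the theorem must be read as $2^{nBr+1}$. We state our bound in terms of $|\Cc|$, which covers both units.

\section{Theoretical Analysis}

Our main result is the following bound.

\begin{theorem}\label{thm:main}
In the setting of Section~3, fix $\xv\in\Qc$ and suppose that $\|\zv\|_2\leq\epsilon_z$. For $\epsilon_1>0$, define
\[
\beta_T=\Big(\frac{B\rho}{2}-T\Big)_+,
\qquad
\Delta=\sqrt{\Big(1+\frac{Bp}{q}\Big)\delta}+2\rho\sqrt{\frac{\epsilon_1}{2pq}}+\frac{2\epsilon_z}{\sqrt{pq\,nB}} .
\]
With probability at least $1-2|\Cc|\exp\big(-\frac{n\epsilon_1^2}{2B^2}\big)$, every minimizer $\xhv$ of~\eqref{eq:loss} satisfies
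\begin{equation}\label{eq:main}
\frac{1}{\sqrt{nB}}\|\xv-\xhv\|_2\leq\Delta+\beta_T\sqrt{\frac{p_s(\xv;T)}{pqB}} .
\end{equation}
\end{theorem}

The quantity $\Delta$ collects the compression, mask, and noise terms of~\cite{ZJsat}, with the same constants. Enlarging the last term of~\eqref{eq:main} and lowering the probability gives their theorem at once.

\begin{corollary}[{Zhao and Jalali~\cite[Theorem~4.1]{ZJsat}}]\label{cor:ZJ}
Suppose in addition that $|\Cc|\leq2^{Br}$. For all $\epsilon_1,\epsilon_2>0$,
\begin{equation}\label{eq:ZJ}
\frac{1}{\sqrt{nB}}\|\xv-\xhv\|_2\leq\Delta+2\sqrt{\frac{\big(p_s(\xv;T)+\epsilon_2\big)\beta_T(\beta_T+2B\rho)}{pqB}}
\end{equation}
with probability at least $1-2^{Br+1}\exp\big(-\frac{n\epsilon_1^2}{2B^2}\big)-\exp(-2n\epsilon_2^2)$.
\end{corollary}

Since $\beta_T\leq B\rho/2$, we have $\beta_T+2B\rho\geq5\beta_T$. The saturation term in~\eqref{eq:ZJ} is therefore at least $2\sqrt5$ times the one in~\eqref{eq:main}.

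Both saturation terms persist as $\Delta\to0$. The next result shows that this error floor is absent when one frame alone cannot exceed the threshold. It is a by-product of the proof and is not needed for the results above.

\begin{proposition}\label{prop:factor}
In the setting of Theorem~\ref{thm:main}, suppose that $B\geq2$ and $T\geq\rho/2$. Let
\[
k=\lfloor2T/\rho\rfloor,\qquad \kappa=\Prob\big(\Bin(B-2,p)\leq k-1\big)>0 .
\]
With the probability stated in Theorem~\ref{thm:main}, every minimizer $\xhv$ of~\eqref{eq:loss} satisfies
\[
\frac{1}{\sqrt{nB}}\|\xv-\xhv\|_2\leq\frac{\Delta}{\sqrt{\kappa}} .
\]
\end{proposition}

For example, take $B=8$, $p=1/2$, and $\rho=2$. The thresholds $T/B=0.25$, $0.5$, and $0.75$ used in the experiments of~\cite{ZJsat} give $\kappa=7/64$, $42/64$, and $63/64$. The bound then exceeds the saturation-free bound $\Delta$ by factors of at most $3.03$, $1.24$, and $1.01$.

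\section{Proofs of Main Theory}

We use Hoeffding's inequality~\cite{H} in the following form. If $U_1,\ldots,U_n$ are independent and take values in $[0,M]$, then for $s>0$,
\[
\Prob\Big(\Big|\sum_{j=1}^n\big(U_j-\E[U_j]\big)\Big|>s\Big)\leq2\exp\Big(-\frac{2s^2}{nM^2}\Big).
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

For $\cv\in\Cc$, write $\uv=\xv-\cv$. Define the noiseless clipped residual $\ev(\cv)$ and its root mean square $R(\cv)$ by
\[
e_j(\cv)=
\begin{cases}
(\Hv\uv)_j, & j\notin\Ic_s,\\
\big(T-(\Hv\cv)_j\big)_+, & j\in\Ic_s,
\end{cases}
\qquad
R(\cv)=\big(\E\|\ev(\cv)\|_2^2\big)^{1/2}.
\]
Note that $R$ is a deterministic function on $\Cc$.

\noindent\textbf{The mean.} If $j\in\Ic_s$, then $T\leq(\Hv\xv)_j$, so $0\leq e_j(\cv)\leq|(\Hv\uv)_j|$. Moreover,
\begin{equation}\label{eq:max}
(\Hv\uv)_j-e_j(\cv)=(\Hv\xv)_j-\max\{T,(\Hv\cv)_j\}
\end{equation}
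is a difference of two numbers in $[T,B\rho/2]$. Hence
\begin{equation}\label{eq:compare}
|e_j(\cv)|\leq|(\Hv\uv)_j|\leq B\rho\quad\text{for all }j\in[n],
\qquad
\|\Hv\uv-\ev(\cv)\|_2^2\leq\beta_T^2|\Ic_s| .
\end{equation}
Adding the variance and the squared mean of each $(\Hv\uv)_j$ gives $\E\|\Hv\uv\|_2^2=pq\|\uv\|_2^2+p^2\|\sum_b\uv_b\|_2^2$. By Cauchy--Schwarz, the last term lies between $0$ and $Bp^2\|\uv\|_2^2$. So~\eqref{eq:compare} and the triangle inequality for the norm $(\E\|\cdot\|_2^2)^{1/2}$ give
\begin{equation}\label{eq:mean}
\sqrt{pq}\,\|\xv-\cv\|_2-\beta_T\sqrt{np_s(\xv;T)}\;\leq\;R(\cv)\;\leq\;\sqrt{pq+Bp^2}\,\|\xv-\cv\|_2 .
\end{equation}

\noindent\textbf{Concentration.} The variable $e_j(\cv)^2$ depends only on $d_{1,j},\ldots,d_{B,j}$, so these $n$ variables are independent. They lie in $[0,B^2\rho^2]$ by~\eqref{eq:compare}. Let $t=\rho\sqrt{nB\epsilon_1/2}$. Apply Hoeffding's inequality with $s=t^2$, take a union bound over $\Cc$, and use $|\sqrt a-\sqrt{a'}|\leq\sqrt{|a-a'|}$. With probability at least $1-2|\Cc|\exp(-\frac{n\epsilon_1^2}{2B^2})$,
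\begin{equation}\label{eq:event}
\big|\,\|\ev(\cv)\|_2-R(\cv)\big|\leq t\qquad\text{for all }\cv\in\Cc .
\end{equation}

\noindent\textbf{The minimizer.} We have $\Lc_T(\cv)=\|\ev(\cv)+\zv'\|_2^2$, where $\zv'$ is $\zv$ with its entries in $\Ic_s$ set to zero. On the event~\eqref{eq:event}, $\sqrt{\Lc_T}$ and $R$ therefore differ by at most $t+\epsilon_z$ throughout $\Cc$. With $\xtv=g(f(\xv))$, it follows that
\begin{equation}\label{eq:chain}
R(\xhv)\leq\sqrt{\Lc_T(\xhv)}+t+\epsilon_z\leq\sqrt{\Lc_T(\xtv)}+t+\epsilon_z\leq R(\xtv)+2t+2\epsilon_z\leq\sqrt{pq\,nB}\,\Delta .
\end{equation}
The last step uses the upper bound in~\eqref{eq:mean} and $\|\xv-\xtv\|_2^2\leq nB\delta$. Insert the lower bound in~\eqref{eq:mean} at $\cv=\xhv$ and divide by $\sqrt{pq\,nB}$ to obtain~\eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:factor}}

By~\eqref{eq:chain}, it suffices to show that $R(\cv)^2\geq pq\kappa\|\uv\|_2^2$ for every $\cv\in\Cc$, where $\uv=\xv-\cv$.

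Fix $j$ and let $N=\sum_b d_{b,j}$. If $N\leq k$, then $(\Hv\xv)_j$ and $(\Hv\cv)_j$ are both at most $T$. In that case $e_j(\cv)=(\Hv\uv)_j$, by definition if $j\notin\Ic_s$ and by~\eqref{eq:max} if $j\in\Ic_s$. Set
\[
\alpha_1=\Prob(d_{1,j}=1,\ N\leq k),\qquad \alpha_2=\Prob(d_{1,j}=d_{2,j}=1,\ N\leq k).
\]
Since the mask entries are exchangeable,
\[
\E\big[e_j(\cv)^2\big]\geq\E\big[(\Hv\uv)_j^2\,\mathbf{1}_{\{N\leq k\}}\big]=(\alpha_1-\alpha_2)\sum_{b}u_{b,j}^2+\alpha_2\Big(\sum_b u_{b,j}\Big)^2 .
\]
Here $\alpha_1-\alpha_2=\Prob(d_{1,j}=1,\ d_{2,j}=0,\ N\leq k)=pq\kappa$. Drop the last term and sum over $j$. \qed

\subsection{Necessity of the Two Conventions}\label{sec:examples}

We check that Corollary~\ref{cor:ZJ} fails if either convention of Section~\ref{sec:csp} is dropped. Take $B=\rho=2$, $T=3$, $p=1/2$, $r=1$, $\epsilon_z=0$, and $\epsilon_1=\epsilon_2=10^{-5}$. No pixel saturates, and $\beta_T=0$. The right side of~\eqref{eq:ZJ} is less than $\sqrt{3\delta}+0.02$, and the stated probability tends to one as $n\to\infty$.

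\noindent\textbf{Range of the codewords.} Let $\Qc=\{\mathbf{0},\vv\}$, where $v_{1,j}=1$ and $v_{2,j}=-1$ for all $j$. Let the code map $\vv$ to itself and $\mathbf{0}$ to the vector $\wv$ whose only nonzero entries are $w_{1,1}=w_{2,1}=\sqrt{0.3n}$. Then $|\Cc|=2$ and $\delta=0.3$. Take $\xv=\mathbf{0}$. With probability $1/4$ we have $d_{1,1}=d_{2,1}=1$, and then $\Lc_T(\wv)=1.2n>n\geq\Lc_T(\vv)$. In this case $\xhv=\vv$, and the normalized error is $1>\sqrt{0.9}+0.02$.

\noindent\textbf{Unit of the rate.} Let $\Qc=\Cc=\{-1,1\}^{2n}$ with the identity code, so that $\delta=0$ and $|\Cc|=2^{nBr}$. Draw $\xv$ uniformly from $\Qc$, independently of the masks. Given the masks and the observations, the entries $x_{b,j}$ with $d_{b,j}=0$ are independent uniform signs. For any rule of breaking ties, the number of these entries that $\xhv$ gets wrong is thus distributed as $\Bin(2n,1/4)$. Each adds $4$ to $\|\xv-\xhv\|_2^2$, so the normalized error exceeds $1/2$ with probability tending to one. By averaging, the same holds for some deterministic choice of $\xv$ for each $n$.

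\section{Conclusion}

The recovery bound of Zhao and Jalali for saturated SCI follows from one application of Hoeffding's inequality to the clipped loss and a two-sided estimate of its mean. All the effects of saturation on the bound are confined to the lower half of that estimate. A triangle inequality there gives their theorem with a smaller saturation term. Restricting instead to pixels with few open mask entries removes the additive term when $T\geq\rho/2$.

\begin{thebibliography}{10}

\bibitem{ZJsat}
M.~Zhao and S.~Jalali, ``Snapshot compressive imaging under saturation: Theory, mask design, and reconstruction,'' arXiv:2501.11869.

\bibitem{ZJmask}
M.~Zhao and S.~Jalali, ``Theoretical characterization of effect of masks in snapshot compressive imaging,'' arXiv:2501.06653, 2025.

\bibitem{JY}
S.~Jalali and X.~Yuan, ``Snapshot compressed sensing: Performance bounds and algorithms,'' \emph{IEEE Transactions on Information Theory}, 2019. arXiv:1808.03661.

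\bibitem{JM}
S.~Jalali and A.~Maleki, ``From compression to compressed sensing,'' \emph{Applied and Computational Harmonic Analysis}, 2016.

\bibitem{RBWP}
L.~Rencker, F.~Bach, W.~Wang, and M.~D. Plumbley, ``Sparse recovery and dictionary learning from nonlinear compressive measurements,'' \emph{IEEE Transactions on Signal Processing}, 2019. arXiv:1809.09639.

\bibitem{GS}
M.~Genzel and A.~Stollenwerk, ``Robust 1-bit compressed sensing via hinge loss minimization,'' arXiv:1804.04846, 2018.

\bibitem{LBDB}
J.~N. Laska, P.~T. Boufounos, M.~A. Davenport, and R.~G. Baraniuk, ``Democracy in action: Quantization, saturation, and compressive sensing,'' \emph{Applied and Computational Harmonic Analysis}, 2011.

\bibitem{FN}
S.~Foucart and T.~Needham, ``Sparse recovery from saturated measurements,'' \emph{Information and Inference}, 2017.

\bibitem{SJAT}
V.~Sechaud, L.~Jacques, P.~Abry, and J.~Tachella, ``Learning to reconstruct from saturated data: Audio declipping and high-dynamic range imaging,'' arXiv:2602.22279, 2026.

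\bibitem{H}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
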